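\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage{epigraph}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{\large\textbf{Equilibrium in a Free and Fair Economy: A Short Proof from the Axioms}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Demeze-Jouatsa, Pongou, and Tondji (2021) showed that an economy with finitely many agents and actions has a pure-strategy Nash equilibrium if its pay scheme, defined for all technologies, satisfies anonymity, local efficiency, unproductivity, and marginality. We give a short proof of this theorem under the same hypotheses. One induction on the number of necessary agents takes us from the four principles to a potential function, and any maximizer of that function is an equilibrium. The proof uses no formula for the Shapley value, no basis of production functions, no cycles of deviations, and no outside result. It also shows that at most one scheme satisfies the principles, and that an equilibrium still exists when a fixed fraction of output is shared equally.

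\medskip
\noindent\textbf{Keywords}: Market justice; Marginality; Necessary agents; Potential; Pure strategy Nash equilibrium.
\end{abstract}

\epigraph{\footnotesize\textit{``\dots all men agree that what is just in distribution must be according to merit in some sense.''}}{\footnotesize Aristotle, \textit{Nicomachean Ethics}, V.3 (trans.\ Ross)}

\section{Introduction}

A rule for dividing output also sets the incentives of those who produce it. Under an arbitrary rule, every profile of inputs may leave someone wishing to change her own. \citet{DPT} show that this cannot happen in a finite economy whose pay scheme respects four principles at every technology:
\begin{enumerate}
\item \textbf{Anonymity}: relabeling the active agents relabels their pay.
\item \textbf{Local efficiency}: total pay equals output.
\item \textbf{Unproductivity}: an agent who never affects output is paid zero.
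\item \textbf{Marginality}: raising an agent's marginal contributions does not lower her pay.
\end{enumerate}
They call such an economy \textit{free and fair}, and their main theorem is that it has a Nash equilibrium in pure strategies.

Their proof first identifies the pay scheme with a version of the value of \citet{Shapley}, by expanding the technology in a basis and following the induction of \citet{Young}. It then uses a second basis to exclude cycles of deviations. The second stage can be replaced by known results on potentials \citep{HM,MS,Ui}, but the first stage remains. This leads to two questions:
\begin{enumerate}
\item[A:] Can equilibrium existence be deduced from the principles without first identifying the Shapley value?
\item[B:] Can it be done without expanding the technology in any basis?
\end{enumerate}

We answer both in the affirmative. Let $D_iQ(x)$ be the amount by which a function $Q$ falls when agent $i$ withdraws from the profile $x$. A one-line recursion, due to \citet{HM}, writes any technology as $f=\sum_i D_iQ$. We show directly that a fair scheme must pay agent $i$ the $i$th term of this sum (Lemma~\ref{lem:key}). If $Q$ does not always vanish in her absence, marginality lets us replace $Q$ by $D_iQ$, which has more necessary agents, and induction applies. The remaining agents are all necessary, so they split what is left equally. It follows that every agent's incentives are those of maximizing $Q$ (Theorem~\ref{thm:main}).

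The theorem is not new, nor is the link between the Shapley value and potentials, and the division into two cases goes back to Young. Our contribution is to run the induction on $Q$, without coordinates, so that a single short argument replaces both Young's uniqueness theorem and the potential theorem of Hart and Mas-Colell.

Section~\ref{sec:model} recalls the model, and Section~\ref{sec:existence} contains the whole proof. Section~\ref{sec:further} draws further consequences. Section~\ref{sec:literature} compares the proof with earlier ones, and Section~\ref{sec:conclusion} concludes. The appendix, which the existence proof does not use, checks that the principles can be satisfied.

\section{A free and fair economy: definitions}\label{sec:model}

The model and the axioms in this section are those of \citet{DPT}.

\subsection{A free economy}

There is a finite set $N=\{1,\dots,n\}$ of agents. Agent $i$ has a finite set $X_i$ of actions, which contains a reference action $o_i$. Let $X=\times_{i\in N}X_i$ and $o=(o_i)_{i\in N}$. The set of \textit{production functions}, or technologies, is
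\[
P(X)=\{g:X\to\mathbb{R}\ :\ g(o)=0\}.
\]
A \textit{distribution scheme} is a map $\phi:P(X)\times X\to\mathbb{R}^n$, where $\phi_i(g,x)$ is the pay of agent $i$ at the outcome $x$ under the technology $g$. A \textit{free economy} is a list $\mathcal{E}=(N,X,o,f,\phi,u)$ with $f\in P(X)$, in which each utility $u_i(x)$ is a nondecreasing function of the pay $\phi_i(f,x)$. This function may differ across agents.

\subsection{A free and fair economy}

Agent $i$ is \textit{active} at $x$ if $x_i\neq o_i$. Let $N^x$ be the set of active agents, and put $|x|=|N^x|$. For $S\subseteq N^x$, let $x[S]$ be the outcome that agrees with $x$ on $S$ and with $o$ elsewhere. These outcomes are the \textit{sub-profiles} of $x$. They form a set $\Delta(x)$, and those in which $i$ is inactive form a set $\Delta^i_o(x)$. The \textit{marginal contributions} of $i$ at $x$ are the numbers
\[
mc_i(f,y,x)=f(y_{-i},x_i)-f(y),\qquad y\in\Delta^i_o(x).
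\]
Let $f^x$ be the restriction of $f$ to $\Delta(x)$. For a permutation $\pi$ of $N$ that fixes every agent outside $N^x$, define $\pi f^x$ on $\Delta(x)$ by $\pi f^x(x[S])=f(x[\pi(S)])$.

The following conditions, abbreviated \textbf{ALUM}, are required for all $f,g\in P(X)$, $x\in X$, and $i\in N$.
\begin{description}
\item[Anonymity.] $\phi_i(\pi f^x,x)=\phi_{\pi(i)}(f^x,x)$ for every such permutation $\pi$.
\item[Local Efficiency.] $\sum_{j\in N}\phi_j(f,x)=f(x)$.
\item[Unproductivity.] If all marginal contributions of $i$ under $f$ are zero at all outcomes, then $\phi_i(f,x)=0$.
\item[Marginality.] If $mc_i(f,y,x)\geq mc_i(g,y,x)$ for all $y\in\Delta^i_o(x)$, then $\phi_i(f,x)\geq\phi_i(g,x)$.
\end{description}
Marginality, used in both directions, shows that equal marginal contributions give equal pay. In particular, $\phi(f,x)$ depends only on $f^x$. This gives the notation in Anonymity its meaning: $\phi(f^x,x)=\phi(f,x)$.

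\begin{definition}
A free economy is \textit{free and fair} if its scheme $\phi$ satisfies \textbf{ALUM}.
\end{definition}

\section{Equilibrium existence in a free and fair economy}\label{sec:existence}

\subsection{The economy as a strategic form game}

The agents choose their actions simultaneously, so a free economy defines the game $(N,X,u)$.

\begin{definition}
An outcome $x^*$ is an \textit{equilibrium} if it is a pure-strategy Nash equilibrium of this game: $u_i(x^*)\geq u_i(x^*_{-i},y_i)$ for all $i\in N$ and $y_i\in X_i$.
\end{definition}

\subsection{Existence of an equilibrium}

\begin{theorem}[\citealp{DPT}, Theorem 1]\label{thm:main}
Every free and fair economy has an equilibrium.
\end{theorem}

For the proof, define linear maps $D_i$ and $L$ from $P(X)$ to itself by
\[
D_ig(x)=g(x)-g(x_{-i},o_i),\qquad L=\sum_{i\in N}D_i .
\]
Resetting an action to its reference value twice is the same as resetting it once, and two actions can be reset in either order. Hence
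\begin{equation}\label{eq:commute}
D_iD_i=D_i,\qquad D_iD_j=D_jD_i,\qquad D_iL=LD_i .
\end{equation}

\begin{definition}
Agent $i$ is \textit{necessary} in $g\in P(X)$ if $g(y)=0$ whenever $y_i=o_i$, or equivalently if $D_ig=g$.
\end{definition}

The first lemma puts the principles in the form we need.

\begin{lemma}\label{lem:axioms}
Let $\phi$ satisfy \textbf{ALUM}, and let $f\in P(X)$ and $x\in X$.
\begin{enumerate}
\item[(a)] $\phi_i(f,x)=\phi_i(D_if,x)$ for every agent $i$.
\item[(b)] If $i$ and $j$ are necessary in $f$, then $\phi_i(f,x)=\phi_j(f,x)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:axioms}]
(a) The difference $f-D_if$ does not depend on the action of $i$. So $i$ has the same marginal contributions under $f$ and $D_if$, and Marginality applies.

(b) If $i$ or $j$ is inactive at $x$, then $f^x=0$, so $\phi(f,x)=\phi(0,x)=0$ by Unproductivity. If both are active, let $\pi$ exchange them. Then $\pi(S)=S$ when $S$ contains both, and $f(x[S])=0=f(x[\pi(S)])$ for every other $S\subseteq N^x$. Thus $\pi f^x=f^x$, and Anonymity gives the claim.
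\end{proof}

The second lemma says that a fair scheme divides the sum $LQ=\sum_iD_iQ$ into its terms.

\begin{lemma}\label{lem:key}
Let $\phi$ satisfy \textbf{ALUM}. For all $Q\in P(X)$, $x\in X$, and $i\in N$,
\[
\phi_i(LQ,x)=D_iQ(x).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Let $V$ be the set of agents who are necessary in $Q$. We use downward induction on $|V|$, and so assume the lemma for all functions with more necessary agents than $Q$. When $V=N$, this assumption is empty and only Step 2 is needed.

\textit{Step 1: $i\notin V$.} By \eqref{eq:commute}, agent $i$ and all members of $V$ are necessary in $D_iQ$. Lemma~\ref{lem:axioms}(a), \eqref{eq:commute}, and the induction hypothesis therefore give
\[
\phi_i(LQ,x)=\phi_i(D_iLQ,x)=\phi_i(LD_iQ,x)=D_iD_iQ(x)=D_iQ(x).
\]

\textit{Step 2: $i\in V$.} Every $j\in V$ is necessary in $LQ$, since $D_jLQ=LD_jQ=LQ$. By Lemma~\ref{lem:axioms}(b), the members of $V$ all receive the same pay. By Local Efficiency and Step 1, together they receive
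\[
LQ(x)-\sum_{j\notin V}D_jQ(x)=\sum_{j\in V}D_jQ(x)=|V|\,Q(x).
\]
So agent $i$ receives $Q(x)=D_iQ(x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Define $Q\in P(X)$ by recursion on $|x|$:
\begin{equation}\label{eq:Q}
Q(o)=0,\qquad Q(x)=\frac{1}{|x|}\Big(f(x)+\sum_{i\in N^x}Q(x_{-i},o_i)\Big)\quad\text{for }x\neq o.
\end{equation}
Since $D_iQ(x)=0$ for $i\notin N^x$, this says that $LQ=f$. By Lemma~\ref{lem:key},
\begin{equation}\label{eq:pay}
\phi_i(f,x)=Q(x)-Q(x_{-i},o_i)\qquad\text{for all }i\in N\text{ and }x\in X.
\end{equation}
Let $x^*$ maximize $Q$ on the finite set $X$. The last term of \eqref{eq:pay} does not depend on the action of $i$, so for every $y_i\in X_i$,
\[
\phi_i(f,x^*)-\phi_i\big(f,(x^*_{-i},y_i)\big)=Q(x^*)-Q(x^*_{-i},y_i)\geq 0 .
\]
As utility is nondecreasing in pay, $x^*$ is an equilibrium.
\end{proof}

\begin{example}
Table~\ref{tab:example} shows the technology behind Table 4 of \citet{DPT}, with $o=(a_1,b_1)$, and the function $Q$ given by \eqref{eq:Q}. For instance, $Q(a_2,b_3)=(2+12+13)/2=13.5$. This is the largest value of $Q$, so $(a_2,b_3)$ is an equilibrium, although it does not maximize output. By \eqref{eq:pay}, the agents earn $13.5-12=1.5$ and $13.5-13=0.5$ there.

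\begin{table}[htb]
\centering
\begin{tabular}{c|cccc}
$f$ & $b_1$ & $b_2$ & $b_3$ & $b_4$\\\hline
$a_1$ & 0 & 0 & 12 & 6\\
$a_2$ & 13 & 0 & 2 & 1\\
$a_3$ & 3 & 13 & 7 & 1
\end{tabular}
\hspace{3em}
\begin{tabular}{c|cccc}
$Q$ & $b_1$ & $b_2$ & $b_3$ & $b_4$\\\hline
$a_1$ & 0 & 0 & 12 & 6\\
$a_2$ & 13 & 6.5 & \textbf{13.5} & 10\\
$a_3$ & 3 & 8 & 11 & 5
\end{tabular}
\caption{A 2-agent technology and its potential}\label{tab:example}
\end{table}
\end{example}

\section{Uniqueness, cycles, and social justice}\label{sec:further}

The original proof of Theorem~\ref{thm:main} establishes two facts along the way, namely Proposition 1 and Lemma 1 of \citet{DPT}. Both can now be recovered from \eqref{eq:pay}.

\begin{cor}\label{cor:unique}
Exactly one distribution scheme satisfies \textbf{ALUM}, namely the Shapley pay scheme \eqref{eq:Sh}. Under this scheme, the changes in the movers' pay sum to zero along any sequence of unilateral moves that returns to its starting point.
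\end{cor}

\begin{proof}[Proof of Corollary~\ref{cor:unique}]
The function $Q$ in \eqref{eq:Q} does not depend on $\phi$, so \eqref{eq:pay} allows at most one scheme. The appendix checks that the Shapley pay scheme satisfies \textbf{ALUM}. By \eqref{eq:pay}, each mover's pay changes by the change in $Q$, and these changes telescope.
\end{proof}

\citet{DPT} also study economies with social justice, in which a fraction $1-\alpha$ of output is shared equally, as in the egalitarian Shapley values of \citet{Joosten}. In a separate application, workers bear private costs of effort. The next result covers equilibrium existence in both settings, including their Theorem 3.

\begin{cor}\label{cor:social}
Let $\phi$ satisfy \textbf{ALUM}, let $f\in P(X)$ and $\alpha\in[0,1]$, and let $c_i:X_i\to\mathbb{R}$ for each $i\in N$. The finite game with payoffs
\[
\alpha\,\phi_i(f,x)+(1-\alpha)\frac{f(x)}{n}-c_i(x_i)
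\]
has a pure-strategy Nash equilibrium.
\end{cor}

\begin{proof}[Proof of Corollary~\ref{cor:social}]
By \eqref{eq:pay}, a unilateral move changes the mover's payoff by the change in $\alpha Q(x)+(1-\alpha)f(x)/n-\sum_jc_j(x_j)$. Any maximizer of this function is therefore an equilibrium.
\end{proof}

\section{Contributions to the closely related literature}\label{sec:literature}

The shortest earlier route to Theorem~\ref{thm:main} that we know combines three results. First, the theorem of \citet{Young}, applied at each $x$ to the cooperative game $S\mapsto f(x[S])$, identifies pay with the Shapley value. Second, \citet{HM} show that this value consists of the differences of their potential; our recursion \eqref{eq:Q} is theirs. Third, a maximizer of a potential is an equilibrium \citep{Rosenthal,MS}. The connection between Shapley payoffs and potential games is developed by \citet{MS} and \citet{Ui}, and we claim no novelty for it.

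Written out in full, that route expands each game in the basis of unanimity games and runs an induction on the number of nonzero coefficients. It then computes the Shapley value and the potential in those coordinates in order to compare them. Our proof keeps the recursion and the maximization, and Lemma~\ref{lem:key} does the rest. It needs no basis or coefficients, and it does not need to know beforehand that some scheme satisfies the principles.

The two steps of Lemma~\ref{lem:key} come from Young's argument, which \citet{DPT} also follow. In the unanimity basis, $D_i$ deletes the terms that do not involve $i$, and the necessary agents are those involved in every nonzero term. These are the auxiliary game and the residual set of players in Young's induction. We make two changes. We count necessary agents instead of terms, which removes the need for the basis. We also apply the induction to $Q$ instead of $f$, so that the pay to be verified is simply $D_iQ$ and the conclusion is already the potential identity.

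\citet{Pinter} gives an earlier basis-free proof of Young's theorem, by enlarging a set of interchangeable players one at a time. Our induction has the same shape. His auxiliary game is built by summing marginal contributions along chains of coalitions, and a separate lemma shows that it is well defined. His proof also takes the Shapley value and its properties as given, and would still have to be followed by the theorem of Hart and Mas-Colell. With necessary agents, the auxiliary function is just $D_iQ$, and the properties required of it are the identities \eqref{eq:commute}. Pint\'er's method has the advantage of working on restricted classes of games, which we do not consider.

Finally, necessary players are a standard notion in cooperative game theory. \citet{BN} show that they can replace equal players in many axiomatic characterizations. Lemma~\ref{lem:axioms}(b) is an equal-treatment property of this kind, and we do not claim its use in place of symmetry as new.

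\section{Conclusion}\label{sec:conclusion}

In a finite free and fair economy, Anonymity, Unproductivity, and Marginality enter the existence proof only through two facts. An agent's pay is unchanged when the technology is replaced by her own contribution to it, and necessary agents are paid equally. Together with Local Efficiency, these facts force each agent's pay to be her contribution to one common function. An outcome that maximizes this function is an equilibrium.

\section*{Appendix}

\textbf{The Shapley pay scheme satisfies ALUM.} This standard verification is used only in Corollary~\ref{cor:unique}. The scheme pays $0$ to each inactive agent, and pays each $i\in N^x$
\begin{equation}\label{eq:Sh}
\mathrm{Sh}_i(f,x)=\sum_{S\subseteq N^x\setminus\{i\}}\frac{|S|!\,(|x|-|S|-1)!}{|x|!}\,\Big(f(x[S\cup\{i\}])-f(x[S])\Big).
\end{equation}
The weights are nonnegative and do not depend on $f$, which gives Marginality and Unproductivity.

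Now let the active agents enter in a uniformly random order. The weight of $S$ in \eqref{eq:Sh} is the probability that $S$ is the set of predecessors of $i$. So $\mathrm{Sh}_i(f,x)$ is the expected increase in output when $i$ enters. In each order the increases sum to $f(x)-f(o)=f(x)$, which gives Local Efficiency. Applying $\pi$ to the order preserves its distribution, and turns the increase due to $i$ under $\pi f^x$ into the increase due to $\pi(i)$ under $f^x$. This gives Anonymity for active agents. Inactive agents are fixed by $\pi$ and receive $0$ on both sides. \qed

\end{document}
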